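# Sharp step and relaxation conditions for a splitting method for systems of monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the splitting method of Dong and Li for systems of three-operator monotone inclusions in Hilbert spaces, assuming that a primal-dual solution exists. For relaxation parameters $\theta_k$ bounded away from 2, we give a necessary and sufficient condition for weak convergence on all such problems. It admits step parameters for which the underlying kernel is not strongly monotone. We then let $\theta_k$ approach 2. If the kernel is strongly monotone and $\inf\theta_k>0$, the method converges weakly whenever $2-\theta_k\ge c/(\log k\,\log\log k)$ for some $c>0$ and all large $k$. This order is sharp: for every nonincreasing margin $\eta_k$ with $\liminf\eta_k\log k\log\log k=0$, we construct a problem and parameters, with $\theta_k\le2-\eta_k$ for large $k$, for which the primal sequence has no weak limit. In particular, the Krasnosel'skiĭ–Mann condition is not sufficient for this method.

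**Keywords:** monotone inclusion; splitting method; relaxation; weak convergence; counterexample

**Mathematics Subject Classification:** 47H05, 47J25, 65K05

## 1. Introduction

Let $\mathcal H_1,\dots,\mathcal H_n,\mathcal G_1,\mathcal G_2$ be real Hilbert spaces. We are concerned with the system

$$0\in\bar A_i(x_i)+R_i^*A\Big(\sum_{j=1}^nR_jx_j-r\Big)+Q_i^*B\Big(\sum_{j=1}^nQ_jx_j-q\Big),\quad i=1,\dots,n.\tag{1.1}$$

Here $\bar A_i,A,B$ are maximally monotone, $R_i:\mathcal H_i\to\mathcal G_1$ and $Q_i:\mathcal H_i\to\mathcal G_2$ are nonzero bounded linear operators, $r\in\mathcal G_1$ and $q\in\mathcal G_2$.

Building on [2], Dong and Li [1] proposed a method for (1.1) that evaluates each resolvent once and then makes a projection step with relaxation $\theta_k$. Its step parameters are $\alpha_1,\dots,\alpha_{n+2},\beta,\hat\beta>0$. Their main result [1, Theorems 1 and 2] gives weak convergence if $\beta=\sum_{i=1}^{n+2}\beta_i$ and $\hat\beta=\sum_{i=1}^{n+2}\hat\beta_i$ with positive summands satisfying

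$$\alpha_i>\frac{\|R_i\|^2}{4\beta_i}+\frac{\|Q_i\|^2}{4\hat\beta_i}\ \ (i\le n),\qquad\alpha_{n+1}>\frac1{4\beta_{n+1}},\qquad\alpha_{n+2}>\frac1{4\hat\beta_{n+2}},\tag{1.2}$$

and if $\theta_k$ stays in a compact subinterval of $(0,2)$.

Like projective splitting [3], the method projects onto a half-space produced by a resolvent with a nonsymmetric kernel. The closest general results for such schemes are the following.

- Latafat and Patrinos [4, Theorem 3.1] and Giselsson [5, Theorem 2] assume a strongly monotone kernel and $\liminf\theta_k(2-\theta_k)>0$.
- Bùi and Combettes [6, Theorem 4.2] take $\theta_k\in[\varepsilon,2-\varepsilon]$ and impose a condition on the iterates, which holds for strongly monotone Lipschitz kernels.
- Combettes [7, Theorem 4.12] allows the Krasnosel'skiĭ–Mann condition $\sum\theta_k(2-\theta_k)=\infty$, but then also assumes that the lengths of the unrelaxed steps converge.
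- Degenerate kernels are treated in [4, Theorem 3.4] and [8] in the symmetric case, where no projection step is needed.

We determine how far each of the two hypotheses of [1] can be weakened, without changing the method.

1. If $\sup\theta_k<2$, the method converges weakly on all problems having a primal-dual solution if and only if the kernel is *strictly* monotone and $\sum\theta_k=\infty$ (Theorem 1).
2. If the kernel is strongly monotone, as it is under (1.2), then $\theta_k$ may tend to 2. When $\inf\theta_k>0$, it suffices that $\liminf(2-\theta_k)\log k\log\log k>0$ (Theorem 2).
3. No nonincreasing margin that violates this condition guarantees convergence, even under (1.2) (Theorem 3).

The last two results are the main contribution. They contrast with the theory of averaged operators, where the Krasnosel'skiĭ–Mann condition suffices [9, Chapter 5].

Our use of averages and lagged inner products of an orbit comes from nonlinear ergodic theory; see [10]. Prescribing an orbit and then extending an operator is a classical route to counterexamples; see [11]. The new ingredients are a heat kernel estimate for the local spectrum of the orbit (Lemma 4) and a construction that attains the resulting bound.

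Section 2 contains two auxiliary lemmas, and Section 3 recalls the method. Section 4 proves the convergence theorems, and Section 5 gives the counterexample. Section 6 treats a variant of the method, and Section 7 concludes.

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We refer to [9] for standard facts on monotone operators.

**Lemma 1.** *Let $T$ be maximally monotone with a zero $w^*$, and let $\|w^k-z\|$ converge for every zero $z$ of $T$. Suppose that $d^k\in T(\bar w^k)$, $d^k\rightharpoonup0$, $w^k-\bar w^k\rightharpoonup0$ and $\langle\bar w^k-w^*,d^k\rangle\to0$. Then $w^k$ converges weakly to a zero of $T$.*

*Proof.* For $p'\in T(p)$, monotonicity gives
$$0\le\langle\bar w^k-w^*,d^k\rangle+\langle w^*-p,d^k\rangle-\langle\bar w^k-p,p'\rangle.$$
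Hence every weak cluster point $w$ of $\{w^k\}$ satisfies $\langle w-p,-p'\rangle\ge0$, and $0\in T(w)$ by maximality. Opial's lemma [9, Lemma 2.47] completes the proof. □

The next lemma is essentially that of Alber, Iusem and Solodov [12].

**Lemma 2.** *Let $\gamma_k,V_k\ge0$ satisfy $\sum\gamma_k=\infty$, $\sum\gamma_kV_k<\infty$ and $|V_{k+1}-V_k|\le C\gamma_k$. Then $V_k\to0$.*

*Proof.* If $V_k\ge2\delta$, then $V_i\ge\delta$ for all $i\ge k$ with $\gamma_k+\dots+\gamma_{i-1}\le\delta/C$. Thus $\sum_{i\ge k}\gamma_iV_i\ge\delta^2/C$, which fails for large $k$. □

## 3. Method

Write $x=(x_1,\dots,x_{n+2})$, $y=(u,v)$ and $w=(x,y)$, where $x_{n+1},u\in\mathcal G_1$ and $x_{n+2},v\in\mathcal G_2$. Put $\bar r=(r,q)$ and

$$\mathcal Lx=\Big(\sum_{i=1}^nR_ix_i-x_{n+1},\ \sum_{i=1}^nQ_ix_i-x_{n+2}\Big),\qquad\mathcal A=\operatorname{diag}(\bar A_1,\dots,\bar A_n,A,B).$$

The operator $T(x,y)=(\mathcal Ax+\mathcal L^*y,\ \bar r-\mathcal Lx)$ is maximally monotone [9, Corollary 25.5]. The first $n$ components of any zero of $T$ solve (1.1).

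**Assumption 1.** *The operator $T$ has a zero.*

Let $D_\alpha=\operatorname{diag}(\alpha_1I,\dots,\alpha_{n+2}I)$ and $D_\beta=\operatorname{diag}(\beta I,\hat\beta I)$. In this notation, [1, Algorithm 1] reads as follows.

**Algorithm 1.** *Step 0. Choose $w^0$ and set $k=0$.*

*Step 1. Compute $\bar w^k=(\bar x^k,\bar y^k)$ and $d^k$ from*
$$\bar y^k=y^k+D_\beta^{-1}(\mathcal Lx^k-\bar r),\qquad\bar x^k=(D_\alpha+\mathcal A)^{-1}(D_\alpha x^k-\mathcal L^*\bar y^k),$$
$$d^k=\big(D_\alpha(x^k-\bar x^k),\ \bar r-\mathcal L\bar x^k\big).$$

*Step 2. Choose $\theta_k\in(0,2)$ and set*
$$\phi_k=\langle w^k-\bar w^k,d^k\rangle,\quad\psi_k=\|d^k\|^2,\quad\gamma_k=\theta_k\phi_k/\psi_k,\quad w^{k+1}=w^k-\gamma_kd^k.$$
*Increase $k$ by one and return to Step 1.*

If $d^k=0$, the sequence is continued as a constant. By Lemma 3(i), it has then reached a zero of $T$, so we disregard this case.

Define the *kernel* $M$ and a quadratic form $\Gamma$ by

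$$M=\begin{pmatrix}D_\alpha&0\\\mathcal L&D_\beta\end{pmatrix},\qquad\Gamma(u,v)=\sum_{i=1}^n\frac{\|R_i^*u+Q_i^*v\|^2}{4\alpha_i}+\frac{\|u\|^2}{4\alpha_{n+1}}+\frac{\|v\|^2}{4\alpha_{n+2}}.$$

We consider two conditions:

$$\Gamma(u,v)<\beta\|u\|^2+\hat\beta\|v\|^2\quad\text{for all }(u,v)\ne0,\tag{3.1}$$

$$\Gamma(u,v)\le\kappa\,(\beta\|u\|^2+\hat\beta\|v\|^2)\quad\text{for some }\kappa<1\text{ and all }(u,v).\tag{3.2}$$

Condition (1.2) implies (3.2), because
$$\|R_i^*u+Q_i^*v\|^2\le\big(\|R_i\|^2/\beta_i+\|Q_i\|^2/\hat\beta_i\big)\big(\beta_i\|u\|^2+\hat\beta_i\|v\|^2\big).$$
In infinite dimensions, (3.1) is strictly weaker than (3.2). For example, let $n=1$ and let $R_1=Q_1$ be the forward difference on $\ell^2(\mathbb Z)$, whose norm 2 is not attained. Then $\alpha_i=1$ and $\beta=\hat\beta=9/4$ satisfy (3.1) but not (3.2).

**Lemma 3.** *(i) $M$ has a bounded inverse, and $\bar w^k$ is the unique point with $M(w^k-\bar w^k)\in T(\bar w^k)$. Moreover, $d^k=M(w^k-\bar w^k)$ and $|\gamma_k|\le\|M^{-1}\|\theta_k$. Both $\bar w^k$ and $d^k$ are Lipschitz functions of $w^k$, and $d^k=0$ exactly when $0\in T(w^k)$.*

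*(ii) $M$ is strictly monotone if and only if (3.1) holds, and strongly monotone if and only if (3.2) holds.*

*(iii) If $0\in T(w^*)$, then $e_k:=\langle\bar w^k-w^*,d^k\rangle\ge0$ and*
$$\|w^{k+1}-w^*\|^2=\|w^k-w^*\|^2-2\gamma_ke_k-(2-\theta_k)\gamma_k\phi_k.\tag{3.3}$$

*Proof.* The operator $M$ is triangular with invertible diagonal. The two rows of the inclusion in (i) are the formulas for $\bar x^k$ and $\bar y^k$, and resolvents are Lipschitz. This gives (i). Part (ii) follows from
$$\langle Mw,w\rangle=\|D_\alpha^{1/2}x+\tfrac12D_\alpha^{-1/2}\mathcal L^*y\|^2+\langle D_\beta y,y\rangle-\Gamma(y).$$
For (iii), use monotonicity of $T$, and expand the square with $\langle w^k-w^*,d^k\rangle=e_k+\phi_k$ and $\gamma_k\psi_k=\theta_k\phi_k$. □

## 4. Weak convergence

**Theorem 1.** *Fix $R_i,Q_i,r,q$, positive step parameters, and a sequence $\theta_k>0$ with $\sup\theta_k<2$. The following are equivalent.*

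*(a) For all maximally monotone $\bar A_i,A,B$ satisfying Assumption 1 and all $w^0$, the sequence $\{w^k\}$ converges weakly to a zero of $T$.*

*(b) Condition (3.1) holds and $\sum\theta_k=\infty$.*

*Proof.* Assume (b). By (3.3), the distance from $w^k$ to each zero is nonincreasing, all sequences are bounded, and $\sum\gamma_k(e_k+\phi_k)<\infty$.

Suppose that $\sum\gamma_k<\infty$. Then $w^k$ and $d^k$ converge strongly. If $\lim d^k\ne0$, then $\phi_k/\psi_k$ has a positive limit by Lemma 3(ii), contradicting $\sum\theta_k=\infty$. So $\lim w^k$ is a zero.

Suppose that $\sum\gamma_k=\infty$. Lemma 2 applies to $V_k=e_k+\phi_k=\langle w^k-w^*,d^k\rangle$, so $e_k\to0$ and $\phi_k=\langle M^{-1}d^k,d^k\rangle\to0$. The form $d\mapsto\langle M^{-1}d,d\rangle$ is weakly lower semicontinuous and positive away from zero. Hence $d^k\rightharpoonup0$, and Lemma 1 gives (a).

Conversely, suppose that (3.1) fails. Since $\langle Mz,z\rangle>0$ for nonzero $z=(x,0)$, continuity gives $z\ne0$ with $\langle Mz,z\rangle=0$. Write $Mz=(d_x,d_y)$. As $\mathcal L$ is onto, there is $\bar x$ with $\bar r-\mathcal L\bar x=d_y$. Take $\mathcal A(x)=x-\bar x+d_x$. Assumption 1 holds because $\mathcal L\mathcal L^*$ is invertible. For $w^0=(\bar x,0)+z$, Lemma 3(i) gives $d^0=Mz\ne0$ and $\phi_0=0$. The method stays at $w^0$, which is not a zero.

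Finally, suppose that $\sum\theta_k<\infty$. Take $\bar A_i=\partial\|\cdot\|$ and $A=B=0$, so that the unique zero has $x_1=0$. If $y^0=0$ and $\mathcal Lx^0=\bar r$, then $\|d^0\|\le C$ independently of $x^0$. Since $\|d^{k+1}\|\le(1+C\theta_k)\|d^k\|$, the total distance travelled is bounded independently of $x^0$. Thus (a) fails when $\|x_1^0\|$ is large. □

**Theorem 2.** *Suppose that Assumption 1 and (3.2) hold. Let $\theta_k\in(0,2)$ be such that $s_k:=\sum_{i<k}\theta_i\to\infty$ and*
$$\liminf_{k\to\infty}\,(2-\theta_k)\log s_k\,\log\log s_k>0.\tag{4.1}$$
*Then $d^k\to0$ strongly and $w^k$ converges weakly to a zero of $T$. In particular, $(x_1^k,\dots,x_n^k)$ converges weakly to a solution of (1.1). If $\inf\theta_k>0$, one may replace $s_k$ by $k$ in (4.1).*

The idea is that one large residual forces many earlier residuals to be moderately large, more than (3.3) permits. We first set up the notation, under the hypotheses of Theorem 2. In the rest of this section, $r$ and $u$ denote real variables.

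Translate so that $w^*=0$, and let $\rho=\lim\|w^k\|$. By Lemma 3, $\phi_k\asymp\|d^k\|^2$ and $\gamma_k\asymp\theta_k$. Put $t_k=\sum_{i<k}\gamma_i$, and for $t\in[t_k,t_{k+1})$ set
$$g(t)=t-t_k,\quad w(t)=w^k-g(t)d^k,\quad\bar w(t)=\bar w^k,\quad d(t)=d^k,\quad e(t)=e_k.$$
These functions are bounded, $w'=-d$, and $\xi:=\bar w-w=gd-M^{-1}d$. By (3.3) and (4.1),

$$\int_0^\infty e<\infty,\qquad\int_{b/2}^{2b}\|d\|^2=o(\log b\,\log\log b)\quad(b\to\infty).\tag{4.2}$$

Consequently, the means of $\|d\|$, $\|\xi\|$ and $|\|w\|^2-\rho^2|$ over subintervals of $[b/2,2b]$ of length at least $b^{1/8}/2$ are uniformly $o(1)$.

Monotonicity of $T$ says that

$$\langle\bar w(r'),d(r)\rangle+\langle\bar w(r),d(r')\rangle\le e(r)+e(r').\tag{4.3}$$

Let $G(r,r')=\langle w(r),w(r')\rangle$ and $\mathcal E=(\partial_r+\partial_{r'})G$. Then (4.3) becomes

$$\mathcal E(r,r')\ge-e(r)-e(r')+\langle\xi(r),d(r')\rangle+\langle\xi(r'),d(r)\rangle.\tag{4.4}$$

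For fixed $u$, the function $\mathcal E(r,r+u)$ is the derivative of a bounded function of $r$. Its negative part is controlled by (4.2) and (4.4). Hence, for large $b$,

$$\int_{3b/4}^{5b/4}|\mathcal E(r,r+u)|\,dr\le\log^2b\qquad(|u|\le b/8).\tag{4.5}$$

Fix a smooth function $\chi$, positive on $(-1,1)$ and zero elsewhere, with $\int\chi^2=1$. For a window length $H$, put $\chi_t(r)=H^{-1/2}\chi((r-t)/H)$. Define the local spectral measure
$$d\nu_t=(2\pi)^{-1}\|\widehat{\chi_tw}(\omega)\|^2d\omega,$$
whose mass is bounded uniformly in $t$ and $H$. With $K_s(u)=(4\pi s)^{-1/2}e^{-u^2/(4s)}$, set

$$E(s,t)=\iint\chi_t(r)\chi_t(r')K_s(r-r')G(r,r')\,dr\,dr'=\int e^{-s\omega^2}d\nu_t,$$
$$J(s,t)=-\partial_sE(s,t)=\int\omega^2e^{-s\omega^2}d\nu_t.$$

**Lemma 4.** *There is a constant $C_0$ with the following property. Let $b$ be large, $b^{1/8}\le h\le H\le b^{1/2}$ and $H\le h^{7/4}$. For $s\ge h^2$ and $t\in[7b/8,b]$,*
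$$\partial_tE(s,t)\ge-C_0J(s,t)-\frac{C_0}{hH}-\varepsilon(t),$$
*where $\varepsilon\ge0$ does not depend on $s$, and $\int_{7b/8}^b\varepsilon=o(1)$ uniformly in $h$ and $H$.*

*Proof.* Shifting both variables shows that $\partial_tE$ is the same double integral with $\mathcal E$ in place of $G$. Put $f=\chi_td$ and $\Phi(r)=\langle f(r),(K_s*f)(r)\rangle$. By (4.4),

$$\partial_tE\ge-\frac CH\int_{t-H}^{t+H}e-2\langle M^{-1}f,K_s*f\rangle_{L^2}+2\int g\Phi.$$

The first term has integral $o(1)$ in $t$. For the second, $f=\chi_t'w-(\chi_tw)'$ gives
$$|\langle M^{-1}f,K_s*f\rangle_{L^2}|\le\|M^{-1}\|\,\|K_{s/2}*f\|_{L^2}^2\le C(J+H^{-2}).$$

To bound the third term, we show that $\Phi$ is close to a multiple of $\chi_t^2$. For fixed $r\in[t-H,t+H]$, let $\kappa(u)=K_s(u)\chi_t(r+u)$. We have
$$\langle d(r),w(r+u)\rangle=-\mathcal E(r,r+u)-\langle w(r),d(r+u)\rangle.$$
Using this between two integrations by parts in $u$ gives
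$$\Phi(r)=-\chi_t(r)\int_{|u|\le2H}\big[\kappa'(u)\mathcal E(r,r+u)+\kappa''(u)G(r,r+u)\big]\,du.$$
For $s\ge h^2$ and $j\le2$, the Gaussian satisfies $|K_s^{(j)}(u)|\le C(h+|u|)^{-j-1}$ and $\int(|K_s'|+|uK_s''|)\le C/h$. Therefore
$$|\kappa'(u)|\le\frac{CH^{-1/2}}{(h+|u|)^2},\qquad\int|\kappa''-\chi_t(r)K_s''|\,du\le\frac{CH^{-1/2}}{hH}.$$
Put $V(t,u)=\int_{t-H}^{t+H}|\mathcal E(r,r+u)|\,dr$, so that $|G(r,r+u)-G(t,t+u)|\le V(t,u)$. With $\lambda=-\int_{|u|\le2H}K_s''(u)G(t,t+u)\,du$, we obtain

$$\int|\Phi-\lambda\chi_t^2|\,dr\le\delta(t):=\frac C{hH}+C\int_{|u|\le2H}\Big[\frac1{H(h+|u|)^2}+\frac1{(h+|u|)^3}\Big]V(t,u)\,du.$$

Since $\int\Phi=\|K_{s/2}*f\|_{L^2}^2\ge0$, we have $\lambda\ge-\delta(t)$. As $0\le g\le C$, it follows that $\int g\Phi\ge-C\delta(t)$.

Finally, (4.5) gives $\int_{7b/8}^bV(t,u)\,dt\le2H\log^2b$. So the second part of $\delta(t)$ has integral at most $C(h^{-1}+Hh^{-2})\log^2b=o(1)$. □

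*Proof of Theorem 2.* By Lemma 1, it suffices to prove $d^k\to0$. Suppose instead that $\phi_k\ge c>0$ along a subsequence, and let $b=t_k\to\infty$ along it.

*Step 1: the orbit oscillates before time $b$.* For $h\in[b^{1/8},b^{1/2}]$, take $H=h$ and put
$$\mathcal D_h(t)=\iint\chi_t(r)\chi_t(r')K_{h^2}(r-r')\|w(r)-w(r')\|^2dr\,dr'.$$
We claim that $\mathcal D_h(b)\ge2\tau$ for some $\tau>0$, all large $b$ and all such $h$.

Otherwise, $\mathcal D_h(b)\to0$ along some sequence of pairs $(b,h)$. Let $p$ be the mean of $\bar w$ over $[b-h/2,b]$. Then the mean of $\|w-p\|^2$ over this interval tends to zero, and $\|p\|\to\rho$. Integrals of $d$ and $e$ over intervals are bounded, so averaging (4.3) in $r'$ gives

$$\langle p,d(r)\rangle\le e(r)+C/h\qquad(r\ge0).\tag{4.6}$$

Fix $\delta\in(0,1/2)$ and choose $r_0\in[b-\delta h,b]$ with $w(r_0)-p\to0$. Integrating (4.6) over $[r_0,b]$ yields $\langle p,w^k\rangle\ge\rho^2-C\delta-o(1)$. As $\delta$ is arbitrary, $w^k-p\to0$. Then (4.6) at $r=b$ gives $\phi_k\le\langle w^k-p,d^k\rangle+C/h\to0$, a contradiction. This proves the claim.

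For $t\in[7b/8,b]$, we have $\mathcal D_h(t)=2c_*\rho^2-2E(h^2,t)+o(1)$, where $c_*$ depends only on $\chi$. Also $J(h^2,t)\le C/h^2$. Lemma 4 therefore gives $c_0\in(0,1/8]$ such that, for large $b$,

$$\mathcal D_h(t)\ge\tau\qquad(b-c_0h^2\le t\le b).\tag{4.7}$$

*Step 2: a lower bound on $J$.* From now on, $\chi_t,\nu_t,E,J$ refer to $H=b^{1/2}$. Let $m\in[H^{5/4},H^{3/2}]$, $t=b-m$ and $h=(2m/c_0)^{1/2}$, so that $h=o(H)$. Inequality (4.7) holds throughout the support of $\chi_t$. Average it with weight $\chi_t^2$. Since $\chi_t$ changes by $O(hH^{-3/2})$ over distances $O(h)$, we get

$$\tau\le\frac Ch\int_{|u|\le2h}\|(\chi_tw)(\cdot+u)-\chi_tw\|_{L^2}^2\,du+o(1)\le C\int\min\{1,m\omega^2\}\,d\nu_t+o(1).$$

Hence $\nu_t\{m\omega^2\ge a\}\ge2a$ for a constant $a>0$. Put $P(m)=m\int\omega^2d\nu_{b-m}$. By Markov's inequality, the set $\{a\le m\omega^2\le P(m)/a\}$ has measure at least $a$. With $C_1=C_0+1$, this gives

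$$J(C_1m,b-m)\ge\frac{a^2}m\,e^{-C_1P(m)/a}.\tag{4.8}$$

*Step 3: summation over scales.* Lemma 4 with $h=H^{5/8}$ gives
$$\frac d{dm}E(C_1m,b-m)\le-J(C_1m,b-m)+C_0H^{-13/8}+\varepsilon(b-m).$$
Since $0\le E\le C$, integration and (4.8) yield
$$\int_{H^{5/4}}^{H^{3/2}}e^{-C_1P(m)/a}\,\frac{dm}m\le C.$$
This interval has measure $\frac18\log b$ with respect to $dm/m$. Jensen's inequality now gives
$$\int_{H^{5/4}}^{H^{3/2}}P(m)\frac{dm}m\ge c\log b\,\log\log b.$$
On the other hand,
$$P(m)/m=\|(\chi_{b-m}w)'\|_{L^2}^2\le2\int\chi_{b-m}^2\|d\|^2+CH^{-2}.$$
So the last integral over $m$ is at most $2\int_{b/2}^{2b}\|d\|^2+o(1)$. This contradicts (4.2). □

## 5. Sharpness of the relaxation condition

**Theorem 3.** *Let $\eta_k\in(0,1]$ be nonincreasing with $\liminf\eta_k\log k\log\log k=0$. There are an instance of (1.1) with $n=1$ satisfying Assumption 1, step parameters satisfying (1.2), a starting point, and $\theta_k\in(0,2)$ such that*
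$$\inf\theta_k>0,\qquad\theta_k\le2-\eta_k\ \text{ for all large }k,$$
*and the sequence $\{x_1^k\}$ generated by Algorithm 1 does not converge weakly.*

We first reduce the theorem to a statement about sequences. For a real Hilbert space $\mathcal X$, take
$$\mathcal H_1=\mathcal G_1=\mathcal X\times\mathcal X\times\mathbb R,\quad\mathcal G_2=\mathcal X,\quad R_1(a,b,t)=(0,0,t),\quad Q_1(a,b,t)=4b.$$
Let $r=q=0$ and $A=0$, and let $B$ be the normal cone operator of $\{0\}$. Choose $\alpha_i=4$, $\beta_i=1$ and $(\hat\beta_1,\hat\beta_2,\hat\beta_3)=(\frac65,\frac15,\frac15)$. These values satisfy (1.2).

In this section, $i$ and $l$ are iteration indices and $\Delta$ is the forward difference. Complex spaces are regarded as real, and $\iota=\sqrt{-1}$. A *path* is a pair of sequences $(a^i,p^i)_{i\ge0}$ in $\mathcal X$. It determines
$$b^i=\tfrac14\Delta p^i,\qquad v^i=p^i+b^i,\qquad w^i=(a^i,b^i,v^i),\qquad d^i=-\Delta w^i,$$
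$$\bar w^i=(\bar a^i,\bar b^i,\bar v^i)=\big(a^i+\tfrac14\Delta a^i,\ b^i+\tfrac14\Delta b^i,\ v^i+\tfrac52b^i\big),$$
and the quantities
$$\mathcal B(i,l)=\langle\bar w^i,d^l\rangle+\langle\bar w^l,d^i\rangle,\quad E_i=\|w^i\|^2,\quad\psi_i=\|d^i\|^2,\quad\sigma_i=-\Delta E_i-\mathcal B(i,i).$$
These four quantities add under orthogonal sums of paths. Note that $\Delta v^i=3b^i+b^{i+1}=4\bar b^i$. Expanding $\mathcal B(i,i)$ and polarizing gives

$$\mathcal B(i,l)=W(i,l)-W(i+1,l+1)+\tfrac12\langle\Delta a^i,\Delta a^l\rangle-\tfrac14\langle\Delta p^i,\Delta p^l\rangle,\tag{5.1}$$

where $W(i,l)=\langle a^i,a^l\rangle+\langle v^i,v^l\rangle-\frac12\langle b^i,b^l\rangle$.

**Lemma 5.** *Suppose that a path satisfies, for all $i$ and $l$,*
$$\mathcal B(i,i)\ge0,\qquad2\mathcal B(i,l)\le\mathcal B(i,i)+\mathcal B(l,l),\qquad\sigma_i>0.$$
*Then there is a maximally monotone $\bar A_1$ with $0\in T(0)$ for which Algorithm 1, with $\theta_i=2\psi_i/(\psi_i+\sigma_i)$, generates $x_1^i=(a^i,b^i,0)$. Moreover, $\inf\theta_i>0$, and $\theta_i\le2-\eta_i$ whenever $\sigma_i\ge\eta_i\psi_i$.*

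*Proof.* Put $\bar x^i=(\bar a^i,\bar b^i,0)$ and $f^i=4(x_1^i-\bar x^i)-Q_1^*\bar v^i$. Since $Q_1\bar x^i=\Delta v^i$, we have $\langle\bar x^i,f^l\rangle+\langle\bar x^l,f^i\rangle=\mathcal B(i,l)$. So the pairs $(\bar x^i,f^i)$ and $(0,0)$ form a monotone set. Let $\bar A_1$ be a maximally monotone extension of it.

At the point with components $x_1^i$, $v^i$ and $x_2=x_3=u=0$, Step 1 produces $\bar w^i$ and $d^i$, with all other components zero. Also $2\phi_i=\psi_i+\sigma_i$, and $\psi_i>0$ because $\sigma_i\ne0$. Thus $\gamma_i=1$, and the method follows the path by induction. Lemma 3(i) gives $\theta_i\ge1/\|M^{-1}\|$. The last assertion follows from $2-\theta_i=2\sigma_i/(\psi_i+\sigma_i)$. □

We need three kinds of paths.

**Lemma 6 (decaying modes).** *For each $N\ge1$ there is $\zeta\in\mathbb C$ with $|\zeta|\ge\frac12$ and $1-|\zeta|^2\asymp1/N$ such that the path $a^i=0$, $p^i=\zeta^i$ has $\mathcal B\equiv0$ and $\sigma_i\asymp\psi_i\asymp|\zeta|^{2i}/N$.*

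*Proof.* By (5.1),
$$\mathcal B(i,l)=\operatorname{Re}(\zeta^i\bar\zeta^l)\Big[(1-|\zeta|^2)\Big(\frac{|3+\zeta|^2}{16}-\frac{|1-\zeta|^2}{32}\Big)-\frac{|1-\zeta|^2}4\Big].$$
Take $\arg\zeta=\delta=cN^{-1/2}$ with $c$ small. The bracket is negative when $1-|\zeta|^2=\delta^2/8$ and positive when $1-|\zeta|^2=\delta^2$, so it vanishes in between. Then $\sigma_i=(1-|\zeta|^2)E_i$ and $\psi_i=|1-\zeta|^2E_i$, with $E_i\asymp|\zeta|^{2i}$. □

Fix a smooth $f\ge0$ supported in $[0,1]$ with $\|f\|_{L^2}=1$. For $\delta\in(0,1]$ and an integer $\nu\ge1$, put
$$z^i=e^{\iota\nu\delta i}f(\cdot-\delta^{3/2}i)\in L^2(\mathbb R;\mathbb C).$$
Then $\langle z^i,z^l\rangle=\cos(\nu\delta(i-l))\,f_0(\delta^{3/2}(i-l))$, where $0\le f_0\le1$ and $f_0=0$ outside $[-1,1]$.

**Lemma 7 (packets).** *Let $X,Y$ be real functions on a half-line with $|X^{(s)}|,|Y^{(s)}|\le C\delta^{2s}$ for $s=0,1,2$. On this half-line, the path $a^i=X(i)z^i$, $p^i=Y(i)z^i$ satisfies*
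$$\mathcal B(i,l)=\big[\nu^2\delta^2(\tfrac12X^2-\tfrac14Y^2)-(X^2+Y^2)'\big](i)\,\langle z^i,z^l\rangle+O(\delta^{5/2}),$$
$$\Delta E_i=(X^2+Y^2)'(i)+O(\delta^{5/2}),\qquad\psi_i=O(\delta^2).$$
*The constants depend only on $C$ and $\nu$. All three quantities vanish if $i$ is farther than 2 from the supports of $X$ and $Y$.*

*Proof.* We may assume $|i-l|\le\delta^{-3/2}+2$. Then $X(l)=X(i)+O(\delta^{1/2})$ and $X'(l)=X'(i)+O(\delta^{5/2})$. Since $\Delta a^i=\iota\nu\delta X(i)z^i+O(\delta^{3/2})$, we have
$$\langle\Delta a^i,\Delta a^l\rangle=\nu^2\delta^2X(i)^2\langle z^i,z^l\rangle+O(\delta^{5/2}).$$
The same holds for $p$ and $Y$, and $\psi_i=O(\delta^2)$ follows.

Next, for fixed coefficients $c_{ss'}$ with sum 1,
$$W(i,l)=X(i)X(l)\langle z^i,z^l\rangle+\sum_{s,s'\in\{0,1\}}c_{ss'}Y(i+s)Y(l+s')\langle z^{i+s},z^{l+s'}\rangle.$$
Each inner product here equals $\langle z^i,z^l\rangle+O(\delta)$ and is unchanged when $i$ and $l$ both increase by one. So the increment of $W$ is $(X^2+Y^2)'(i)\langle z^i,z^l\rangle+O(\delta^{5/2})$. Now apply (5.1). The quantity $E_i$ has the same form as $W(i,i)$, with other coefficients of sum 1. □

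**Lemma 8 (a returning path).** *There is a nonzero $z\in\ell^2(\mathbb Z)$ with the following property. Let $I_1,I_2,\dots$ be successive intervals at mutual distance greater than 4, let $k_m\in I_m$ be integers, and let $1\ge\lambda_1\ge\lambda_2\ge\cdots$. Let $g\in C^2(\mathbb R)$ vanish outside $\bigcup I_m$, with $|g^{(s)}|\le C\lambda_m^s$ on $I_m$ for $s\le2$.*

*Then there is a path in $\ell^2(\mathbb Z)$, vanishing outside $\bigcup I_m$, with $a^{k_m}=g(k_m)z+O(\lambda_m)$ and*
$$\mathcal B(i,l)=O(\lambda_m^2),\qquad\Delta E_i=(g^2)'(i)+O(\lambda_m^2),\qquad\psi_i=O(1)$$
*whenever $\operatorname{dist}(i,I_m)\le2$ and $l\ge i$.*

*Proof.* Let $U$ be the shift, $\Lambda=(I-U)^*(I-U)$ and $\Theta=3I-\frac7{16}\Lambda$. Put $z=c\Lambda\mathbf e_0$ and $\tilde z=c\Theta\mathbf e_0$, where $\mathbf e_0$ is a coordinate vector. Thus $\Lambda\tilde z=\Theta z$. The path $(U^iz,\sqrt2U^iz)$ has $W(i,l)=\langle U^iz,\Theta U^lz\rangle$ and constant $E_i$. Choose $c$ so that this constant is 1.

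For $i\in I_m$, define
$$y^i=g(i)U^{i-k_m}z,\quad\tilde y^i=g'(i)U^{i-k_m}\tilde z,\quad a^i=y^i+\tilde y^i,\quad p^i=\sqrt2(y^i-\tilde y^i).$$
Let $i$ and $l$ be within distance 2 of $I_m$ and $I_{m'}$, with $m'\ge m$. The last two terms of (5.1) add up to
$$\langle\Delta y^i,\Delta\tilde y^l\rangle+\langle\Delta\tilde y^i,\Delta y^l\rangle=\big(g(i)g'(l)+g'(i)g(l)\big)\langle U^{i-k_m}z,\Theta U^{l-k_{m'}}z\rangle+O(\lambda_m^2).$$
Also, $W(i,l)$ is a finite sum of products of two values of $g$ or $g'$, with bounded coefficients that are invariant under a common shift of $i$ and $l$. Products containing $g'$ have increments $O(\lambda_m^2)$. Hence $W(i+1,l+1)-W(i,l)$ equals the same right-hand side, and $\mathcal B(i,l)=O(\lambda_m^2)$. The same expansion gives $\Delta E_i$. The remaining assertions are immediate. □

*Proof of Theorem 3.* The path consists of infinitely many cycles. In each cycle, the squared norm passes from very slow packets through faster ones into the returning path. It then moves directly into the slowest packets of the next cycle. The small errors made along the way are charged to a summable budget.

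*Step 1: the schedule.* For an integer $J$, let $k=2^{J+4}$ and $\bar\eta=k^{-1}\sum_{i\le k}\eta_i$. If $N^2\le k<2N^2$, then $\bar\eta\le1/N+2\eta_N$. So there is a sequence of $J$ along which
$$\bar\eta\,J\log J\to0.\tag{5.2}$$
Note that $\eta_i\le2\bar\eta$ for $i\ge k/2$.

We choose rapidly increasing $J_1,J_2,\dots$ from this sequence, and omit the cycle index $m$ when it is clear. Put
$$j_0=\lceil\tfrac12\log_2J\rceil,\qquad\ell=2^{j_0},\qquad L=3\log J,\qquad\varrho_m(D)=\frac1D\Big(\frac1{m^2J}+D^{-1/8}\Big).$$
The budget of cycle $m$ has two parts:
$$\Omega_m(i)=\begin{cases}\varrho_m(k-i),&i<k-5\ell,\\\ell^{-6/5},&|i-k|\le5\ell,\\0,&i>k+5\ell,\end{cases}\qquad\omega_m(i)=\big(\varrho_m(2^J)+\eta_iL^22^{-J}\big)\mathbf 1_{i\le k}.$$

Call a quantity *negligible* if it is $o(\Omega_m(i)+\omega_m(i))$ uniformly in $i$ as $J_m\to\infty$, with the earlier $J$'s fixed. Only finitely many such estimates occur in each cycle, and they are uniform in the later choices. We take $J_m$ so large that all their $o(1)$ factors are at most $1/m$. We also require that $\ell^{-1/8}\le m^{-2}$, that $\sum_i\omega_m(i)\le m^{-2}$, which is possible by (5.2), and that $L/\ell\le1$ decreases with $m$.

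Let $\omega=\sum_m\omega_m$ and $\Omega=\omega+\sum_m\Omega_m$. Then $\omega$ is nonincreasing and summable. Since $\Omega_m(i)\le\omega_m(i)$ when $k_m-i\ge2^{J_m}$, the function $\Omega$ is finite, and
$$0<\Omega(i+1)\le2\Omega(i).\tag{5.3}$$
Each $\Omega_m+\omega_m$ has bounded support. Therefore a sum over $m$ of negligible quantities is $o(\Omega(i))$ as $i\to\infty$.

In cycle $m$, write $D=k-t$ and $x=\log_2D$, with $x=-\infty$ for $t\ge k$. All cutoffs in $x$ below are smooth, take values in $[0,1]$, and have uniformly bounded derivatives. Define $\mu$ by $\mu(\infty)=1$ and by letting $-\mu'(t)$ be the sum over $m$ of $\varrho_m(D)$ times a cutoff. This cutoff equals 1 for $x\in[j_0,J]$ and 0 outside $[j_0-1,J+1]$. The function $\mu$ decreases by $O(m^{-2})$ in cycle $m$, so $1\le\mu\le C$.

*Step 2: from slow packets to the returning path.* With $S(y)=1/(1+e^{-y})$, put
$$P_J=S(L(x-J)),\qquad P_*=S(L(j_0-x)),$$
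$$P_j=S(L(x-j))-S(L(x-j-1))\quad(j_0\le j<J).$$
These weights sum to 1. Associate with them the intervals $[J,\infty)$, $[-\infty,j_0]$ and $[j,j+1]$, respectively. At distance $y$ from its interval, each weight is at most $e^{-Ly}$. Let $\chi_j$ and $\chi_*$ be cutoffs equal to 1 within distance 1 of the corresponding interval, and to 0 beyond distance 2.

For $j<J$, we have $P_j=(1-e^{-L})S(L(x-j))S(L(j+1-x))$, and the derivatives of $\log S$ are bounded. Hence, for $j_0\le j\le J$, the function $F_j=\mu P_j$ satisfies
$$|(\log F_j)^{(s)}(t)|\le C(L2^{-j})^s\qquad(s=1,2,3)$$
on the support of $\chi_j$, where $D\asymp2^j$. Here only times $t\ge k_{m-1}-2$ are considered, or $t\ge0$ if $m=1$.

Set $\delta_j^2=C_1L2^{-j}$, with the constant $C_1$ so large that $|F_j'|\le\delta_j^2F_j/8$ there. At level $j$, use the packet with $\delta=\delta_j$ and

$$X=\chi_j\Big(\frac{F_j+4F_j'/(\nu\delta_j)^2}3\Big)^{1/2},\qquad Y=\chi_j\Big(\frac{2F_j-4F_j'/(\nu\delta_j)^2}3\Big)^{1/2}.$$

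For $j<J$, take $\nu=1$. For $j=J$, take the orthogonal sum over $\nu=1,\dots,N$ of these packets multiplied by $\sqrt{c_\nu}$. Here $N=\ell_{m-1}$, with $\ell_0=1$, and $c_\nu=2(N+1-\nu)/(N(N+1))$. These coefficients sum to 1, and positivity of the Fejér kernel gives
$$\sum_\nu c_\nu\cos\nu y\ge-1/N\qquad(y\in\mathbb R).\tag{5.4}$$

Lemma 7 applies with $X^2+Y^2=\chi_j^2F_j$, and its bracket equals $-(\chi_j^2)'F_j=O(e^{-L}2^{-j})$. So at level $j$, both $\mathcal B(i,l)$ and $\Delta E_i-(\chi_j^2F_j)'(i)$ are
$$O\big(e^{-L}2^{-j}+L^{5/4}2^{-5j/4}\big),$$
which is negligible. The quantity $\eta_i\psi_i=O(\eta_iL2^{-j})$ is negligible as well, by (5.2) for $j<J$ and by the definition of $\omega_m$ for $j=J$. A bounded number of levels is active at each time.

Let $\vartheta$ be a fixed smooth nondecreasing function of $(t-k)/\ell$, equal to 0 for $t\le k$ and to $\pi/2$ for $t\ge k+\ell$. Apply Lemma 8, once for all cycles, with
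$$I_m=[k-4\ell,k+\ell],\qquad g=\chi_*\sqrt{\mu P_*}\cos\vartheta,\qquad\lambda_m=L/\ell.$$
The derivative bounds follow from $P_*=1/(1+(D_+/\ell)^{L/\log2})$. The errors $O(L^2/\ell^2)$ and $\eta_i\psi_i=O(\ell^{-2})$ are negligible.

Finally, the tail bounds on the weights give, for $t\le k$,
$$\Big(g^2+\sum_j\chi_j^2F_j\Big)'=\mu'+O\big(Le^{-L}/\max\{D,\ell\}\big),\tag{5.5}$$
and this error is negligible too.

*Step 3: passing to the next cycle.* Here $k,\ell,\vartheta$ belong to cycle $m$. Multiply both sequences of the slowest level of cycle $m+1$ by $\tau(i)=\sin\vartheta(i)$, and set them to zero at all earlier times. Let $\hat w=(a^k,0,p^k)$ be formed from this level before the multiplication.

As $J_{m+1}\to\infty$, the increments of the unmodified level tend to zero uniformly. For times up to $k+\delta^{-3/2}$, where $\delta$ is its parameter, we have $X^2=\mu(k)/3+o(1)$ and $Y^2=2\mu(k)/3+o(1)$. Together with (5.4), this gives, uniformly for $l>k+\ell$,
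$$\|\hat w\|^2=\mu(k)+o(1),\qquad d^l=o(1),\qquad\langle\bar w^l,\hat w\rangle\ge-\mu(k)/\ell-o(1).$$
Take $J_{m+1}$ so large that these $o(1)$ terms and the increments are at most $\ell^{-3}$. For $i\in[k-2,k+\ell]$, we then have
$$\bar w^i=\tau(i)\hat w+O(\ell^{-1}),\qquad d^i=-\tau'(i)\hat w+O(\ell^{-2}).$$
Put $\Pi=\mu(k)(\tau^2)'$ on $[k,k+\ell]$ in each cycle, and $\Pi=0$ elsewhere. Since $\tau\ge0$ and $0\le\tau'\le C/\ell$, for these $i$ and all $l$,
$$\mathcal B(i,l)\le C\ell^{-2},\qquad\mathcal B(i,i)=-\Pi(i)+O(\ell^{-2}),\qquad\Delta E_i=\Pi(i)+O(\ell^{-2}).$$

On $[k,k+\ell]$, we have $(g^2)'=-\Pi$. Combining this with (5.5), the orthogonal sum of all paths constructed so far satisfies

$$\mathcal B(i,l)\le\epsilon_i+\epsilon_l,\qquad\mathcal B(i,i)=-\Pi(i)+o(\Omega(i)),\tag{5.6}$$

for some $0\le\epsilon_i=o(\Omega(i))$. It also satisfies $\Delta E_i=\mu'(i)+o(\Omega(i))$ and $\eta_i\psi_i=o(\Omega(i))$.

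*Step 4: covering the budget.* We add two families of modes from Lemma 6, each mode in a new orthogonal summand.

First, for $N=1,2,4,\dots$, add the mode multiplied by $(N\omega(\lfloor N/2\rfloor))^{1/2}$. The squares of these factors are summable, because $\omega$ is nonincreasing and summable. This family contributes at least $c\,\omega(i)$ to $\sigma_i$.

Second, in each cycle add the mode $p^i=\ell^{-1/10}\zeta^{i-k}$ with $N=\ell$. Multiply it by a fixed smooth function of $(i-k)/\ell$ that rises from 0 to 1 on $[k-7\ell,k-6\ell]$. This factor changes by $O(1/\ell)$ per step. So for $i\in[k-7\ell-2,k-6\ell)$, the quantities $\mathcal B(i,l)$, $\Delta E_i$ and $\psi_i$ are $O(\ell^{-6/5})$. They are negligible, because $\Omega_m(i)\ge c\ell^{-9/8}$ there. Afterwards the mode is exact, and it contributes at least $c\ell^{-6/5}$ to $\sigma_i$ for $|i-k|\le5\ell$.

Let $\Sigma_i\ge0$ be the total contribution to $\sigma_i$ of the modes that are exact at time $i$. Recall that $-\mu'=\Omega_m$ when $5\ell<D\le2^J$. The enlarged path still satisfies (5.6), with new $\epsilon_i$, and

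$$-\mu'(i)+\Sigma_i\ge c\,\Omega(i),\quad-\Delta E_i=-\mu'(i)+\Sigma_i+o(\Omega(i)),\quad\eta_i\psi_i\le C\eta_i\Sigma_i+o(\Omega(i)).\tag{5.7}$$

*Step 5: exact monotonicity.* Put
$$h_i=2\epsilon_i-\mathcal B(i,i)\ge0,\qquad u_i=\tfrac23\sum_{s\ge0}3^{-s}h_{i+s}.$$
Add the path $a^i=\sqrt{u_i}\,\mathbf e_i$, $p^i=0$, where $\{\mathbf e_i\}$ is a new orthonormal sequence. By (5.1), this path has $\mathcal B(i,i)=\frac32u_i-\frac12u_{i+1}=h_i$ and $\mathcal B(i,l)\le0$ for $i\ne l$. The total path therefore satisfies
$$\mathcal B(i,i)=2\epsilon_i,\qquad\mathcal B(i,l)\le\epsilon_i+\epsilon_l.$$
These give the first two hypotheses of Lemma 5.

We check that (5.7) is preserved. We have $h_i=\Pi(i)+o(\Omega(i))$, and $\Delta\Pi=O(\ell^{-2})$ is negligible. By (5.3), the new path has $\Delta E_i=\Delta u_i=o(\Omega(i))$. It also has $\psi_i=u_i+u_{i+1}\le4u_i$. The part of $\Pi$ in cycle $m$ contributes to $\eta_iu_i$ at most
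$$C\eta_i\,\ell^{1/5}(2/3)^{(k-i)_+}\,\Omega_m(i).$$
This is negligible, by (5.2) if $i\ge k/2$ and by the geometric factor otherwise. Hence the new path has $\eta_i\psi_i=o(\Omega(i))$.

Since $\eta_i\to0$ and $\mathcal B(i,i)=o(\Omega(i))$, (5.7) yields $\sigma_i>\eta_i\psi_i$ for all large $i$. Adding a large multiple of one more exact mode makes $\sigma_i>0$ at the finitely many remaining indices and preserves the other conclusions. Lemma 5 now applies.

The component of $a^i$ in the returning path equals $\sqrt{\mu(k_m)}\,z+o(1)$ at $i=k_m$, and zero at $i=k_m+5\ell_m$. Since $\mu\ge1$, the sequence $\{x_1^i\}$ has no weak limit. □

Theorems 2 and 3 together give the exact threshold.

**Corollary 1.** *Let $\eta_k\in(0,1]$ be nonincreasing. The following are equivalent.*

*(a) Algorithm 1 converges weakly for every instance satisfying Assumption 1 and (1.2), every starting point, and every sequence $\theta_k\in(0,2)$ with $\inf\theta_k>0$ and $\theta_k\le2-\eta_k$ for large $k$.*

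*(b) $\liminf_{k\to\infty}\eta_k\log k\,\log\log k>0$.*

**Remark 1.** Taking $\eta_k=(\log(k+3))^{-2}$ in Theorem 3 shows that $\sum\theta_k(2-\theta_k)=\infty$ does not imply weak convergence. So the additional hypothesis in [7, Theorem 4.12] cannot simply be deleted. Infinite dimension is essential here. In finite dimensions, (3.2), (3.3) and this divergence condition give $\liminf\|d^k\|=0$. Some cluster point is then a zero, and the whole sequence converges to it by (3.3).

## 6. The variant of Algorithm 1

Algorithm 2 of [1] uses the resolvent of $B^{-1}$ and the variable $w=(x_1,\dots,x_{n+1},u,v)$. Put $\bar A_{n+1}=A$, $R_{n+1}=-I$ and $Q_{n+1}=0$. With $i$ running from 1 to $n+1$, define

$$T(w)=\Big((\bar A_ix_i+R_i^*u+Q_i^*v)_i,\ \ r-\sum_iR_ix_i,\ \ B^{-1}v-\sum_iQ_ix_i+q\Big),$$
$$Mw=\Big((\alpha_ix_i-Q_i^*v)_i,\ \ \beta u+\sum_iR_ix_i,\ \ \hat\beta^{-1}v\Big).$$

Formulas (5.6)–(5.9) of [1] state that $d^k=M(w^k-\bar w^k)\in T(\bar w^k)$, and the update is Step 2 of Algorithm 1 above. The operator $M$ is triangular in the order $(v,x,u)$.

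Lemma 3 therefore remains valid if we delete the term $\|v\|^2/(4\alpha_{n+2})$ from $\Gamma$ and replace $\hat\beta$ by $\hat\beta^{-1}$ in (3.1) and (3.2). The convergence proofs in Section 4 use the method only through Lemma 3, so we obtain the following.

**Corollary 2.** *With these changes, the implication (b)$\Rightarrow$(a) of Theorem 1 and all of Theorem 2 hold for [1, Algorithm 2].*

## 7. Conclusions

For relaxations bounded away from 2, strict monotonicity of the kernel together with $\sum\theta_k=\infty$ is exactly what guarantees weak convergence of Algorithm 1 on problems with a primal-dual solution. For strongly monotone kernels and relaxations bounded away from 0, the smallest nonincreasing margin below 2 that guarantees convergence has order $1/(\log k\log\log k)$.

Two questions remain open. We have not determined the admissible margin when (3.1) holds but (3.2) fails. Also, the operator in Theorem 3 is a general maximally monotone operator, and a smaller margin might suffice when all operators are subdifferentials.
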